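# A SHARP LOWER BOUND FOR A CLASS OF NONMONOTONE MEMORY GRADIENT METHODS IN POLYLOGARITHMIC DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that store $m$ vectors, move in the span of these vectors and the current gradient, and satisfy a descent condition. For directions that obey an angle condition, this covers the nonmonotone line search of Yu, Zang and Liu, as well as Armijo backtracking, Wolfe searches and exact searches. All coefficients may depend on the whole history. We prove that every such method needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon$ on some smooth strongly convex function with condition number at most $\kappa$. For these searches with fixed parameters and a fixed angle bound, dimension $n=O((m+1)\log^5(\kappa/\varepsilon))$ suffices, whereas the classical lower bound needs a dimension proportional to the number of iterations. One stored vector attains our bound, and $n$ stored vectors give $O(n\log(\kappa/\varepsilon))$ iterations. If gradients carry adversarial relative errors of size $\nu$, the lower bound holds without the descent condition, on a quadratic in $O((m+1)\log^2\kappa\,\log(\kappa/\nu))$ variables.

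2020 *Mathematics Subject Classification.* 90C25, 90C30, 90C60, 65K05.

*Key words and phrases.* unconstrained optimization, memory gradient method, nonmonotone line search, limited memory, lower complexity bound.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is $1$-strongly convex and $\nabla f$ is $\kappa$-Lipschitz. We write $\mathcal F$ for this class, $x^*$ for the minimizer and $f^*$ for the minimum. A point $x$ has accuracy $\varepsilon$ if $f(x)-f^*\le\varepsilon(f(x_0)-f^*)$.

The spectral gradient method of Barzilai and Borwein [1] uses earlier iterations only to select a stepsize. Memory gradient methods, which go back to Miele and Cantrell [17] and Cragg and Levy [6], also add earlier directions to the negative gradient. Yu, Zang and Liu [25] combined a spectral parameter with the memory direction of Narushima and Yabe [19]. They proved global convergence under a nonmonotone line search, adapted from Toint [23], that compares the actual reduction with a sum of predicted reductions. Their motivation is that a fuller use of past iterations should give faster convergence. We ask how many vectors must be stored before this is true in the worst case.

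Two facts frame the question. In high dimension, every first-order method needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ iterations, and a short recurrence attains this bound [20, 21]. The proof requires $n$ to be at least proportional to the number of iterations. In lower dimension the bound is false: the center of gravity method [14, 22] needs only $O(n\log(\kappa/\varepsilon))$ iterations. On quadratics, the conjugate gradient method terminates in $n$ steps with a single stored direction. One might therefore hope that a few stored vectors and well chosen coefficients also give a bound polynomial in $n$ and $\log\kappa$ for (1).

Slow examples are known for particular coefficient rules. See [7] for two conjugate gradient formulas, and [13] for subspace minimization with memories of a prescribed form. These leave open what other rules can do. Woodworth and Srebro [24] posed the related question in which memory is counted in bits. For nonsmooth convex minimization, the lower bounds in that model [3, 5, 15, 16] are polynomial in $n$. Blanchard [2] obtained lower bounds polynomial in the inverse accuracy, but for feasibility problems with a separation oracle. The bit model is not comparable with ours. We restrict the directions to a span, and we place no limit on the computation of the coefficients.

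We prove that, for deterministic span methods with the descent property of Assumption 2.1, the high-dimensional lower bound persists until the memory is within a polylogarithmic factor of $n$. More precisely, suppose that the method stores $m$ vectors.

- With the line search of [25], fixed parameters and a fixed angle condition, it needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ iterations once $n\ge C(m+1)\log^5(\kappa/\varepsilon)$. Gradients and arithmetic are exact (Theorem 1(a)).
- If it always accepts its best trial point and reduces the gap by the factor $1-1/\kappa$, then $n\ge C(m+1)\log^3\kappa$ suffices. In this case one function enforces the lower bound at all iterations (Theorem 1(b)).
- If gradients have adversarial relative errors, even as small as $\kappa^{-100}$, neither descent nor determinism is needed. The bound then holds on a quadratic once $n\ge C(m+1)\log^3\kappa$ (Theorem 2).

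The order $\sqrt\kappa\log(1/\varepsilon)$ in Theorem 1 is attained with $m=1$. Thus, within this class, all memories from $1$ to $n/\mathrm{polylog}(\kappa/\varepsilon)$ have the same optimal worst-case complexity up to a constant, while memory $n$ can be faster by a factor exponential in a power of $n$.

The proof draws on numerical linear algebra. Greenbaum [9] showed that a perturbed conjugate gradient recurrence behaves like an exact one for a larger matrix with tightly clustered eigenvalues. Lemmas 4 and 5 give a kind of converse, valid for every method with limited memory. Musco, Musco and Sidford [18] showed that polynomial approximation on polylogarithmically many tiny intervals can require degree $\Omega(\kappa^{1/5})$. Lemma 3 is an estimate of this type with the optimal exponent $1/2$; see also [12] for lower bounds from potential theory on several intervals. The hard function is built during the run, in the manner of [20]. The obstacle is that a nonmonotone method can return to an old point and read its gradient again. We show that the cumulative test of [25] leaves only logarithmically many old points within reach.

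Section 2 describes the class of methods and proves the lower bounds. Section 3 compares short and full memory.

## 2. Algorithm model and lower complexity bound

Norms are Euclidean and logarithms are natural. Throughout, $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large absolute constant. In this section the constants $C,C_0,C_1,C_2$ are also absolute.

**Algorithm 2.1.**

Step 0: Fix an integer $m\ge0$ and a point $x_0$. Put $V_0=\{0\}$ and $k=0$.

Step 1: Evaluate $g_k=\nabla f(x_k)$ and put $W_k=V_k+\mathbb Rg_k$.

Step 2: Inspect the values of $f$ on a set $S_k\subset x_k+W_k$ that contains $x_k$. This set may be infinite and may be chosen adaptively. Select $x_{k+1}\in S_k$.

Step 3: Select a linear subspace $V_{k+1}\subset W_k$ with $\dim V_{k+1}\le m$.

Step 4: Increase $k$ by one and return to Step 1.

Spectral gradient methods have $m=0$. Nonlinear conjugate gradient methods and the method of [25] have $m=1$. Directions $d_k=-\theta_kg_k+\sum_{i=1}^m\beta_{ki}d_{k-i}$, with arbitrary real coefficients, have memory $m$. Limited memory BFGS with $p$ pairs and a scalar initial matrix has $m=2p$. Diagonal scalings and random directions are outside the model.

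Let $\mathcal N\subset\mathcal F$ consist of the functions for which $\nabla f(x)-Hx$ is $\kappa^{-1}$-Lipschitz for some symmetric $H$ with spectrum in $[2,\kappa/2]$. We require descent only on these nearly quadratic functions. For a positive integer $M$, put

$$R_k=\max_{\max\{0,k-M+1\}\le j\le k}f(x_j).$$

**Assumption 2.1.**

A1: The method is deterministic and uses only what it has observed. That is, if $\tilde f$ has the same gradients as $f$ at $x_0,\dots,x_k$ and the same values on $S_0,\dots,S_k$, then the runs on $f$ and $\tilde f$ have the same $S_i,x_{i+1},V_{i+1}$ for $i\le k$.

A2: There are $\alpha\in(0,1]$ and $\tau\in(0,1)$ such that, for every $f\in\mathcal N$ and every $k$, we have $f(x_{k+1})\le R_k$ and

$$R_{k+M}\le R_k-\alpha\Big(R_k-\inf_{S_k}f\Big), \tag{2}$$

$$R_{k+M}-f^*\le(1-\tau)(R_k-f^*). \tag{3}$$

Condition (2) says that the method keeps a fraction of any decrease it has seen. Condition (3) is a linear convergence guarantee. It can be very weak, since $\tau$ will enter only through its logarithm.

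We first check A2 for the line search of [25]. Let $x_{k+1}=x_k+\lambda_kd_k$ and $\pi_k=-\lambda_kg_k^Td_k$. Let $l(k)$ be the last index attaining the maximum in $R_k$, and fix $\gamma\in(0,1)$. A trial stepsize is accepted if

$$f(x_{k+1})\le f(x_l)-\gamma\sum_{j=l}^k\pi_j\qquad\text{for } l=k\text{ or }l=l(k). \tag{4}$$

Otherwise it is multiplied by a factor in $[\sigma_1,\sigma_2]\subset(0,1)$. The set $S_k$ consists of $x_k$ and the trial points. If $g_k=0$, the method stays at $x_k$ and $\pi_k=0$. For $M=1$ this is Armijo backtracking.

**Lemma 1.** *Let $c\in(0,1]$ and $\delta>0$. Suppose that, whenever $g_k\ne0$, we have $-g_k^Td_k\ge c\|g_k\|\|d_k\|>0$ and the first trial stepsize is at least $-\delta g_k^Td_k/\|d_k\|^2$. Then the line search (4) satisfies A2 with*

$$\alpha=\sigma_1\gamma(1-\gamma),\qquad \tau=c^2\min\{\gamma\delta,\alpha/\kappa\}.$$

*Proof.* Fix $k$ and put $B=R_k-\gamma(R_k-f(x_k)+\pi_k)\le R_k$. We show by induction on $k'\ge k$ that $f(x_{k'+1})\le B$. Let $l$ be the index for which (4) holds at iteration $k'$. If $l>k$, then $f(x_{k'+1})\le f(x_l)\le B$. If $l\le k$, then $f(x_l)\le R_k$, and convexity gives $\sum_{j=l}^{k-1}\pi_j\ge f(x_l)-f(x_k)$. Hence

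$$f(x_{k'+1})\le(1-\gamma)f(x_l)+\gamma(f(x_k)-\pi_k)\le B.$$

It follows that $f(x_{k+1})\le R_k$ and $R_{k+M}\le B$. Since $\alpha,\tau\le\gamma$ and $\|g_k\|^2\ge f(x_k)-f^*$, it remains to prove

$$\gamma\pi_k\ge\alpha\Big(f(x_k)-\inf_{S_k}f\Big),\qquad \gamma\pi_k\ge\tau\|g_k\|^2. \tag{5}$$

We may assume $g_k\neq0$. If the first trial is accepted, then $S_k=\{x_k,x_{k+1}\}$, $\pi_k\ge f(x_k)-f(x_{k+1})$ and $\pi_k\ge\delta c^2\|g_k\|^2$. This gives (5).

Otherwise put $\varphi(t)=f(x_k+td_k)$ and $s=-\varphi'(0)$. As $f\in\mathcal N$, the difference quotients of $\varphi'$ lie in $[A,2A]$, where $A=d_k^THd_k-\|d_k\|^2/\kappa\le\kappa\|d_k\|^2$. The last rejected stepsize $t$ satisfies

$$-\gamma st<\varphi(t)-\varphi(0)\le-st+At^2.$$

Therefore $\pi_k\ge\sigma_1ts\ge\sigma_1(1-\gamma)s^2/A$. Both $\varphi(0)-\min\varphi$ and $c^2\|g_k\|^2/\kappa$ are at most $s^2/A$, so (5) holds again. □

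The direction of [25] is a positive multiple of a vector $d$ with $-g_k^Td\ge\|g_k\|^2/2$ and $\|d\|\le2\|g_k\|$. Lemma 1 thus applies to it with $c=1/4$.

Other usual searches satisfy A2 with $M=1$. For a Wolfe search with constants $0<c_1<c_2<1$, take $S_k$ to be the whole line. In the notation above, $\lambda_k\ge(1-c_2)s/(2A)$ and $\varphi(0)-\min\varphi\le s^2/(2A)$. Under the same angle condition this gives $\alpha=c_1(1-c_2)$ and $\tau=\alpha c^2/\kappa$. An exact line search gives $\alpha=1$ and $\tau=c^2/\kappa$. Exact minimization over $x_k+W_k$ gives $\alpha=1$ and $\tau=1/\kappa$.

Define

$$I_k=\Big\{i<k:\ \inf_{S_i}f-f^*\le(1+\tau)(R_k-f^*)\Big\}.$$

These are the iterations whose trial points the method may still approach. Since $x_k\in S_{k-1}$ and $R_k$ is nonincreasing,

$$k-1\in I_k\quad(k\ge1),\qquad I_{k+1}\subset I_k\cup\{k\}. \tag{6}$$

**Lemma 2.** *Let A2 hold, let $f\in\mathcal N$, and let $0<\varepsilon<1$. If $f(x_k)-f^*>\varepsilon(f(x_0)-f^*)$, then*

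$$|I_k|\le M\Big(3+\frac1\alpha\log\frac1{\tau\varepsilon}\Big). \tag{7}$$

*If $M=\alpha=1$, then $|I_k|\le1$ whenever $f(x_k)>f^*$.*

*Proof.* Assume $f^*=0$ and put $e_i=R_i-(1+\tau)R_k$. This sequence is nonincreasing and is bounded above by $R_0$. For $i\in I_k$, (2) gives $e_{i+M}\le(1-\alpha)e_i$. For $i\le k-2M$, (3) gives $R_i\ge(1+2\tau)R_k$, so that $e_i>\tau\varepsilon R_0$.

Suppose that $r\ge1$ elements of $I_k\cap[0,k-2M]$ are congruent modulo $M$. Then $\tau\varepsilon<e^{-\alpha(r-1)}$, so $r\le1+\alpha^{-1}\log(1/(\tau\varepsilon))$. Summing over the residue classes and adding the indices between $k-2M$ and $k$, we obtain (7).

If $M=\alpha=1$ and $i\le k-2$, then

$$\inf_{S_i}f=f(x_{i+1})\ge\frac{f(x_k)}{1-\tau}>(1+\tau)R_k.$$

Hence $i\notin I_k$. □

The next lemma provides a few very small circles on which a polynomial cannot decay much faster than on the whole interval $[1,\kappa]$.

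**Lemma 3.** *Let $0<\rho\le1$. There are $q\le C_1\log^2\kappa\,\log(\kappa/\rho)$ points $\mu_j\in[2,\kappa/2]$ and weights $w_j>0$ with $\sum_jw_j=1$ such that*

$$\sum_jw_j\max_{z\in\mathbb C,\ |z-\mu_j|=\rho}|p(z)|^2\ge e^{-648k/\sqrt\kappa} \tag{8}$$

*for every $k$ and every polynomial $p$ of degree at most $k$ with $p(0)=1$.*

*Proof.* Put $L=\lfloor\log(\kappa/4)\rfloor\ge4$, $a=\frac12-\frac1L\in[\frac14,\frac12)$ and $\ell=\log(\kappa/\rho)$. Define

$$\phi(t)=\log\max\{|1-e^t|,\rho/\kappa\},\qquad \phi_1(t)=e^{-at}\phi(t),\qquad \phi_2(t)=\phi(t)-\max\{t,0\}.$$

The function $\phi$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, and $\phi_2\le0$. On $[-1,1]$ we have $-\ell\le\phi\le1$. Outside this interval $\phi(t)=\log|1-e^t|$, and $\phi_1,\phi_2$ and their derivatives decay exponentially, uniformly in $a$. Hence $\phi_1$ and $\phi_2$ have total variation at most $C_2\ell$.

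We use the classical formula

$$\int_0^\infty u^{-a-1}\log|1-u|\,du=\frac\pi a\cot\pi a\qquad(0<a<1),$$

which also underlies the minimum modulus theorem for entire functions of order less than $1/2$. It gives $\int_{\mathbb R}\phi_1\ge(\pi/a)\tan(\pi/L)\ge1/L$. Also $\int_{\mathbb R}\phi_2\ge\int_{\mathbb R}\log(1-e^{-|t|})\,dt=-\pi^2/3$.

Let $N=\lceil C_2\ell L\rceil$, $h=1/N$, $t_j=jh$ and $J=LN$. A Riemann sum with mesh $h$ differs from the integral by at most $h$ times the total variation. Here this is at most $1/L$. Thus, for every real $s$,

$$h\sum_{j\in\mathbb Z}e^{-at_j}\phi(t_j-s)\ge0,\qquad h\sum_{j\in\mathbb Z}\phi_2(t_j-s)\ge-4. \tag{9}$$

Let $0\le s\le L$. In the first sum, the terms with $j<0$ are nonpositive, and $\phi(t_j-s)\le t_j-s$ for $j>J$. Moreover,

$$h\sum_{i\ge1}e^{-aih}\le\frac1a\le4,\qquad h\sum_{i\ge1}ih\,e^{-aih}=\frac{h^2}{4\sinh^2(ah/2)}\le16.$$

Consequently,

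$$h\sum_{j=0}^Je^{-at_j}\phi(t_j-s)\ge-e^{-aL}\big(4(L-s)+16\big). \tag{10}$$

The second inequality in (9), together with $\phi_2\le0$, gives

$$h\sum_{j=J-N+1}^J\phi(t_j-s)\ge(L-1-s)-4. \tag{11}$$

Add $4e^{-aL}$ times (11) to (10). The right side becomes $-36e^{-aL}$, and $e^{-aL}=e^{1-L/2}\le9/\sqrt\kappa$. The coefficients on the left are positive, and their sum is at least $\int_0^4e^{-t/2}dt>1$. Normalizing them, we obtain weights $w_0,\dots,w_J$ with

$$\sum_{j=0}^Jw_j\phi(t_j-s)\ge-\frac{324}{\sqrt\kappa}. \tag{12}$$

By the monotonicity properties of $\phi$, (12) extends from $[0,L]$ to all real $s$.

Put $\mu_j=2e^{t_j}$ and $q=J+1$. Let $\zeta\ne0$ be complex, and write $|\zeta|=2e^s$. The mean of $\log|1-z/\zeta|$ over the circle $|z-\mu_j|=\rho$ is

$$\log\frac{\max\{|\zeta-\mu_j|,\rho\}}{|\zeta|}\ge\phi(t_j-s).$$

Indeed, the fraction is at least $|1-\mu_j/|\zeta||$. It is also at least $\rho/\kappa$ when $|\zeta|\le\kappa$, and at least $1/2$ when $|\zeta|>\kappa$.

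Now $p$ is a product of at most $k$ factors $1-z/\zeta$. By (12), the weighted mean of $\log|p|$ over the circles is at least $-324k/\sqrt\kappa$. Convexity of the exponential function gives (8). □

Given $\rho$, we use these points as eigenvalues. Split $\mathbb R^n$ into $q$ nonzero orthogonal subspaces $E_j$. Let $H=\mu_jI$ on $E_j$, and put $Q(x)=\frac12x^THx$. Place the origin so that

$$x_0=\sum_j\xi_j,\qquad \xi_j\in E_j,\qquad \mu_j\|\xi_j\|^2=w_j. \tag{13}$$

Then $Q(x_0)=1/2$. We write $x^{(j)}$ for the component of $x$ in $E_j$.

For every pair $(j,z)$ with $|z-\mu_j|=\rho$, we shall construct test vectors $y_0,y_1,\dots$ in the complexification of $E_j$. They start from $y_0=\xi_j/\|\xi_j\|^2$ and satisfy

$$\begin{aligned}&y_{i+1}^Tu=y_i^Tu\qquad\text{for }u=x_i\text{ and for }u\in V_i,\\ &y_{i+1}^T(g_i-zx_i)=0,\qquad \|y_{i+1}\|^2\le(1+1/\kappa)\|y_i\|^2.\end{aligned} \tag{14}$$

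The product $y^Tu$ involves no conjugation. Seen through these vectors, the method behaves as if $z$ were an eigenvalue of the Hessian.

**Lemma 4.** *Let $x_i,V_i$ follow Algorithm 2.1 with arbitrary vectors $g_i$. If for every $(j,z)$ there are test vectors satisfying (14) for all $i<k$, then*

$$Q(x_k)\ge e^{-650k/\sqrt\kappa}Q(x_0).$$

*Proof.* We claim that for each $i\le k$ there are polynomials $p_i$ and $p_{i,u}$, $u\in V_i$, of degree at most $i$ and independent of $(j,z)$, such that

$$p_i(0)=1,\qquad p_{i,u}(0)=0,\qquad y_i^Tx_i=p_i(z),\qquad y_i^Tu=p_{i,u}(z).$$

This holds for $i=0$ with $p_0=1$. Suppose that it holds for some $i<k$. Write an element of $W_i$ as $u+tg_i$ with $u\in V_i$. By (14),

$$y_{i+1}^T(u+tg_i)=p_{i,u}(z)+tzp_i(z),\qquad y_{i+1}^Tx_i=p_i(z).$$

Since $x_{i+1}-x_i\in W_i$ and $V_{i+1}\subset W_i$, the claim holds for $i+1$.

By the Cauchy–Schwarz inequality and (13),

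$$w_j|p_k(z)|^2\le w_j\|y_k\|^2\|x_k^{(j)}\|^2\le e^{k/\kappa}\mu_j\|x_k^{(j)}\|^2.$$

Maximize over $z$, sum over $j$, and apply (8). □

The test vectors can be continued whenever the gradient has a small new component in every $E_j$.

**Lemma 5.** *Let $g_k=\bar g+\sum_jb_jv_j$, where $b_j\ge0$ and $v_j\in E_j$ is a unit vector orthogonal to $\bar g$, $x_k$ and $V_k$. Suppose that the test vector $y_k$ of a pair $(j,z)$ satisfies*

$$|y_k^T(\bar g-zx_k)|\le b_j\|y_k\|/\sqrt\kappa. \tag{15}$$

*Then there is a vector $y_{k+1}$ that satisfies (14) for $i=k$, and $y_{k+1}^Tu=y_k^Tu$ for every $u\perp v_j$.*

*Proof.* By (15), there is a complex number $t$ with $b_jt=-y_k^T(\bar g-zx_k)$ and $|t|\le\|y_k\|/\sqrt\kappa$. Put

$$y_{k+1}=y_k-(y_k^Tv_j)v_j+tv_j.$$

Products with vectors orthogonal to $v_j$ are unchanged. Hence $y_{k+1}^T(g_k-zx_k)=y_k^T(\bar g-zx_k)+b_jt=0$. Finally, $\|y_{k+1}\|^2\le\|y_k\|^2+|t|^2$. □

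We can now prove the main result.

**Theorem 1.** *Consider any instance of Algorithm 2.1 that satisfies Assumption 2.1.*

*(a) Let $0<\varepsilon\le1/4$ and*

$$n\ge C(m+1)\Big(\frac M\alpha\Big)^2\log^5\frac{\kappa M}{\alpha\tau\varepsilon}.$$

*Then there is a $C^\infty$ function $f\in\mathcal N$ such that*

$$f(x_k)-f^*>\varepsilon(f(x_0)-f^*)\qquad\text{for all }k<\frac{\sqrt\kappa}{650}\log\frac1{2\varepsilon}.$$

*(b) Let $M=\alpha=1$ and $n\ge C(m+1)\log^2\kappa\,\log(\kappa/\tau)$. Then there is a function $f\in\mathcal N$ such that*

$$f(x_k)-f^*\ge\tfrac12e^{-650k/\sqrt\kappa}(f(x_0)-f^*)\qquad\text{for all }k\ge0.$$

*Proof.* In case (a), let $P$ be the integer part of the right side of (7). In case (b), let $P=1$ and $\varepsilon=0$. Put

$$Z=\kappa P/\tau,\qquad \rho=Z^{-2P-5}.$$

Lemma 3 gives $q\le8C_1P\log^2\kappa\,\log Z\le Z^2$. In case (a), write $\Lambda=\log(\kappa M/(\alpha\tau\varepsilon))$; then $P\le M\Lambda/\alpha$ and $\log Z\le2\Lambda$. In both cases, the hypothesis on $n$ with $C\ge64C_1$ therefore allows us to choose

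$$\dim E_j\ge(m+2)P+2\qquad\text{for all }j.$$

Fix a $C^\infty$ function $\chi$ on $\mathbb R$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. There is $C_0\ge1$, independent of $n$, such that the gradient and Hessian of $u\mapsto\chi(\|u\|^2)v^Tu$ have norm at most $C_0\|v\|$. We may assume $\sqrt\kappa\ge\max\{4C_0,6\}$.

We construct functions $F_0=Q$ and $F_{k+1}=F_k+\psi_k$, where $\psi_k$ is supported in a small closed ball $B_k$ about $x_k$. At stage $k$ the following statements hold.

1. $F_k$ is $C^\infty$, equals $Q$ near the origin, and satisfies $\|\nabla^2F_k-H\|\le1/\kappa$ everywhere. Thus $F_k\in\mathcal N$, and its minimum is $F_k(0)=0$.
2. The first $k$ iterations on $F_k$ produce $x_i,V_i$ for $i\le k$ and $g_i,S_i$ for $i<k$. They agree with those of the earlier stages, including the values on the sets $S_i$.
3. For every $(j,z)$, there are test vectors $y_0,\dots,y_k$ satisfying (14) for $i<k$, and

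$$y_k^T(g_i-zx_i)=0\qquad\text{for all }i\in I_k. \tag{16}$$

These statements are clear for $k=0$. Suppose that they hold at stage $k$. By statement 1, $|F_k(x)-Q(x)|\le\|x\|^2/(2\kappa)\le Q(x)/(2\kappa)$. Lemma 4 then gives

$$F_k(x_k)\ge\tfrac12e^{-650k/\sqrt\kappa}F_k(x_0). \tag{17}$$

If $\frac12e^{-650k/\sqrt\kappa}\le\varepsilon$, we stop and take $f=F_k$. Otherwise $x_k\ne0$, and Lemma 2 gives $|I_k|\le P$. We pass to stage $k+1$ in four steps.

*Nearby points.* Suppose that $\|x-x_k\|\le12PZ^{-2}\|x_k\|$. Since $12PZ^{-2}\le\tau/(3\kappa)$,

$$F_k(x)\le F_k(x_k)+\kappa\|x_k\|\|x-x_k\|+\frac\kappa2\|x-x_k\|^2\le F_k(x_k)+\frac\tau2\|x_k\|^2\le(1+\tau)R_k.$$

Thus, for $i<k$,

$$x\in S_i\ \text{ and }\ \|x-x_k\|\le12PZ^{-2}\|x_k\|\quad\Longrightarrow\quad i\in I_k. \tag{18}$$

Let $B_k$ have center $x_k$ and radius

$$r_k=\min\big\{Z^{-2}\|x_k\|,\ \|x_k-x_0\|,\dots,\|x_k-x_{k-1}\|\big\},$$

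which may be zero. Define

$$N_k=\{i<k:B_i\cap B_k\ne\emptyset\},\qquad \eta_k=\sqrt\kappa\Big(\rho Z^2+2C_0\sqrt q\sum_{i\in N_k}\eta_i\Big). \tag{19}$$

To bound $\eta_k$, call $k=i_0>i_1>\dots>i_s$ a chain if $i_{t+1}\in N_{i_t}$ for all $t<s$. We allow $s=0$. Whenever $B_i$ meets $B_{i'}$, we have $\|x_{i'}-x_i\|\le3Z^{-2}\|x_i\|$. Hence, for $1\le t\le\min\{s,P+1\}$,

$$\|x_{i_t}-x_k\|\le\big((1+3Z^{-2})^t-1\big)\|x_k\|\le12PZ^{-2}\|x_k\|,$$

and $i_t\in I_k$ by (18). As $|I_k|\le P$, every chain has $s\le P$ and is determined by a subset of $I_k$. In particular $N_k\subset I_k$, and there are at most $2^P$ chains. Expanding the recursion (19), we find

$$\eta_k=\sqrt\kappa\,\rho Z^2\sum_{\text{chains}}(2C_0\sqrt{q\kappa})^s\le\sqrt\kappa\,\rho Z^2(4C_0\sqrt{q\kappa})^P\le\sqrt\kappa\,\rho Z^{2P+2}. \tag{20}$$

*The perturbation.* Put $\bar g=\nabla F_k(x_k)$. Consider the span of $\bar g$, $x_k$, $V_k$, and all $x_i$ and $W_i$ with $i\in I_k$. Its dimension is at most $(m+2)P+1$. Indeed, for $k\ge1$, both $x_k$ and $V_k$ lie in the span of $x_{k-1}$ and $W_{k-1}$, and $k-1\in I_k$. For $k=0$ the dimension is at most $2$.

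Choose unit vectors $v_j\in E_j$ orthogonal to this span, and put $v=\sum_jv_j$. Define

$$\psi_k(x)=\eta_kr_k\,\chi\Big(\frac{\|x-x_k\|^2}{r_k^2}\Big)\,v^T(x-x_k),$$

with $\psi_k=0$ if $r_k=0$. Then

$$\nabla\psi_k(x_k)=\eta_kr_kv,\qquad \|\nabla\psi_k\|\le C_0\sqrt q\,\eta_kr_k,\qquad \|\nabla^2\psi_k\|\le C_0\sqrt q\,\eta_k. \tag{21}$$

The ball $B_k$ does not contain the origin, and $F_{k+1}=F_k$ outside it. On $B_k$, only $\psi_k$ and the $\psi_i$ with $i\in N_k$ contribute to the derivatives of $F_{k+1}-Q$. There, by (19)–(21),

$$\|\nabla^2F_{k+1}-H\|\le C_0\sqrt q\Big(\eta_k+\sum_{i\in N_k}\eta_i\Big)\le2C_0\sqrt q\,\eta_k\le\rho Z^{2P+4}\le\frac1\kappa.$$

This proves statement 1 at stage $k+1$.

*The earlier iterations.* Let $i<k$. Since $\|x_i-x_k\|\ge r_k$, we have $\nabla\psi_k(x_i)=0$. If $i\in I_k$, then $v^T(x-x_k)=0$ on $x_i+W_i$, so $\psi_k=0$ on $S_i$. If $i\notin I_k$, then $S_i$ does not meet $B_k$, by (18), and again $\psi_k=0$ on $S_i$.

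By A1, the first $k$ iterations on $F_{k+1}$ are those on $F_k$. The next gradient is

$$g_k=\bar g+\eta_kr_k\sum_jv_j.$$

One more iteration on $F_{k+1}$ defines $S_k$, $x_{k+1}$ and $V_{k+1}$. This proves statement 2.

*The test vectors.* Fix $(j,z)$, and recall that $y_k^TH=\mu_jy_k^T$. We distinguish two cases.

Suppose first that $r_k=\|x_k-x_l\|$ for some $l<k$. Then $l\in I_k$ by (18), and the segment $[x_l,x_k]$ lies in $B_k$. By (16) and (21),

$$\begin{aligned}|y_k^T(\bar g-zx_k)|&=\big|y_k^T\big(\nabla F_k(x_k)-\nabla F_k(x_l)-z(x_k-x_l)\big)\big|\\&\le\|y_k\|\,r_k\Big(\rho+C_0\sqrt q\sum_{i\in N_k}\eta_i\Big).\end{aligned}$$

Suppose next that $r_k=Z^{-2}\|x_k\|$. For $i\in N_k$ we have $r_i\le Z^{-2}\|x_i\|\le2r_k$. Therefore

$$\begin{aligned}|y_k^T(\bar g-zx_k)|&\le\|y_k\|\Big(\rho\|x_k\|+\sum_{i\in N_k}\|\nabla\psi_i(x_k)\|\Big)\\&\le\|y_k\|\,r_k\Big(\rho Z^2+2C_0\sqrt q\sum_{i\in N_k}\eta_i\Big).\end{aligned}$$

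In both cases (15) holds with $b_j=\eta_kr_k$, so Lemma 5 provides $y_{k+1}$. For $i\in I_k$, the vectors $x_i$ and $g_i$ are orthogonal to $v_j$. Hence (16) remains true with $y_{k+1}$ in place of $y_k$. It also holds for $i=k$, by (14). In view of (6), statement 3 follows.

In case (a) the construction stops after finitely many stages. The values at the iterates are never altered, so (17) gives the assertion.

In case (b) it never stops. Since $|N_k|\le1$, each point lies in at most two of the balls $B_k$. Thus $F_k(x)$ and $\nabla F_k(x)$ are eventually constant for every $x$. The maps $\nabla F_k(x)-Hx$ are all $\kappa^{-1}$-Lipschitz, so the functions and their gradients converge locally uniformly. The limit $f$ belongs to $\mathcal N$ and has minimum $f(0)=0$. It has the constructed gradients at all $x_i$ and the constructed values on all $S_i$. By A1, the run on $f$ is the constructed one, and (17) holds for $f$ at every $k$. □

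Assumption 2.1 was needed only to make the perturbed vectors the gradients of one function. If small errors are allowed, it can be dropped.

**Theorem 2.** *Let $0<\nu\le1$ and $n\ge C(m+1)\log^2\kappa\,\log(\kappa/\nu)$. For every $x_0$ there are a quadratic $f\in\mathcal F$ and a map $(x,V)\mapsto G(x,V)$, defined for $\dim V\le m$, with*

$$\|G(x,V)-\nabla f(x)\|\le\nu\|\nabla f(x)\|,$$

*such that every run of Algorithm 2.1 with $g_k=G(x_k,V_k)$ satisfies*

$$f(x_k)-f^*\ge e^{-650k/\sqrt\kappa}(f(x_0)-f^*)\qquad\text{for all }k\ge0.$$

*The choices in Steps 2 and 3 may be random and may use full knowledge of $f$ and $G$.*

*Proof.* Apply Lemma 3 with $\rho=\nu/\sqrt\kappa$. The hypothesis on $n$ allows $\dim E_j\ge m+2$. Take $f=Q$. Given $(x,V)$, choose unit vectors $v_j\in E_j$ orthogonal to $x$ and $V$. Being eigenvectors of $H$, they are also orthogonal to $Hx$. Put

$$G(x,V)=Hx+\nu\sum_j\|x^{(j)}\|v_j.$$

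The error has norm $\nu\|x\|\le\nu\|Hx\|$. Since $|y_k^T(Hx_k-zx_k)|\le\rho\|y_k\|\|x_k^{(j)}\|$, inequality (15) holds with $\bar g=Hx_k$ and $b_j=\nu\|x_k^{(j)}\|$. Lemma 5 constructs the test vectors at every iteration, and Lemma 4 gives the result. □

## 3. Comparison of short and full memory

We now show that the iteration bounds of Theorem 1 have the right order, and that they fail with full memory. Both methods used for this purpose are known in substance. The first is a form of geometric descent or quadratic averaging [4, 8]. The second is the center of gravity method [14, 22] with a line search added. We include the short proofs to show that both belong to the class of Section 2.

**Algorithm 3.1.**

Step 0: Put $c_0=x_0$ and $k=0$.

Step 1: Evaluate $g_k$. If $g_k=0$, remain at $x_k$ from now on.

Step 2: Compute $c_{k+1}$ by one of the following rules, fixed for the whole run.

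- Short memory: $c_{k+1}=(1-\kappa^{-1/2})c_k+\kappa^{-1/2}(x_k-g_k)$.
- Full memory: $c_{k+1}$ is the centroid of $K_{k+1}=\{x\in K_k:g_k^T(x-c_k)\le0\}$, where $K_0$ is the ball with center $x_0$ and radius $\|g_0\|$.

Step 3: Let $x_{k+1}$ minimize $f$ on the affine hull of $x_k-g_k/\kappa$ and $c_{k+1}$. Increase $k$ by one and return to Step 1.

**Theorem 3.** *Both versions of Algorithm 3.1 are instances of Algorithm 2.1, with $m=1$ and $m=n$ respectively. They satisfy Assumption 2.1 for every $M$, every $\alpha\le1$ and every $\tau\le1/\kappa$. For every $f\in\mathcal F$ with $x_0\neq x^*$,*

$$\frac{f(x_k)-f^*}{f(x_0)-f^*}\le\begin{cases}2e^{-k/\sqrt\kappa}&\text{with short memory},\\ 4\kappa^2e^{-0.9k/n}&\text{with full memory}.\end{cases}$$

*Proof.* With short memory, take $V_k=\mathbb R(c_k-x_k)$. With full memory, take $V_k=\operatorname{span}\{g_0,\dots,g_{k-1}\}$. The body $K_k$ is invariant under reflection in $x_0+V_k$, so its centroid lies in this affine subspace.

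Let $S_k$ consist of $x_k$ and the affine hull in Step 3. Then $f(x_{k+1})=\inf_{S_k}f$, and

$$f(x_{k+1})\le f(x_k)-\frac{\|g_k\|^2}{2\kappa},\qquad g_k^T(c_k-x_k)=0. \tag{22}$$

Since $\|g_k\|^2\ge2(f(x_k)-f^*)$, Assumption 2.1 follows.

Consider short memory, and put $s=\kappa^{-1/2}$. We have

$$\|c_{k+1}-x^*\|^2=(1-s)\|c_k-x^*\|^2+s\|x_k-g_k-x^*\|^2-s(1-s)\|c_k-x_k+g_k\|^2.$$

Strong convexity gives $\|x_k-g_k-x^*\|^2\le\|g_k\|^2-2(f(x_k)-f^*)$, and (22) gives $\|c_k-x_k+g_k\|\ge\|g_k\|$. Put $\Phi_k=f(x_k)-f^*+\frac12\|c_k-x^*\|^2$. These estimates and the decrease in (22) yield $\Phi_{k+1}\le(1-s)\Phi_k$. As $\Phi_0\le2(f(x_0)-f^*)$, the first bound follows.

Consider full memory. By Grünbaum's theorem [11], a half-space bounded by a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Let $k\ge1$ and $(1-1/e)^{k/n}<t\le1$. Since $x^*\in K_0$, the set $x^*+t(K_0-x^*)$ lies in $K_0$. Its volume exceeds that of $K_k$, so it contains a point $x\notin K_k$. By (22), $g_i^T(x-x_i)>0$ for some $i<k$. Therefore

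$$f(x_k)-f^*\le f(x)-f^*\le\frac\kappa2(2t\|g_0\|)^2\le4\kappa^2t^2(f(x_0)-f^*).$$

Letting $t$ decrease to $(1-1/e)^{k/n}$ gives the second bound. □

Table 1 combines Theorems 1 and 3. It gives the best worst-case number of iterations for accuracy $\varepsilon\le1/4$ on $\mathcal F$, among methods satisfying Assumption 2.1 with $\kappa^{-2}\le\tau\le\kappa^{-1}$. The constant $c'>0$ depends only on $M$ and $\alpha$.

TABLE 1

| Descent condition | Stored vectors | Iterations |
|---|---|---|
| fixed $M$ and $\alpha$ | $1\le m\le c'n/\log^5(\kappa/\varepsilon)$ | $\Theta(\sqrt\kappa\log(1/\varepsilon))$ |
| $M=\alpha=1$ | $1\le m\le c'n/\log^3\kappa$ | $\Theta(\sqrt\kappa\log(1/\varepsilon))$ |
| any $M$ and $\alpha$ | $m=n$ | $O(n\log(\kappa/\varepsilon))$ |

For example, fix $b\in(0,1)$, and take $\varepsilon=1/4$ and $\log\kappa=n^{b/6}$ with $n$ large. Every method of the class with $m\le n^{1-b}$ needs $\Omega(\exp(n^{b/6}/2))$ iterations, while full memory needs $O(n^{1+b/6})$. In particular, no such limited memory method has an iteration bound polynomial in $n$ and $\log\kappa$.

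These are worst-case statements, and we have not optimized the constants or the powers of the logarithm. With exact gradients, Theorem 1 does not cover randomized methods. Nor does it cover the plain maximum test of Grippo, Lampariello and Lucidi [10], which need not satisfy (2). Theorem 2 covers both when gradients are inexact. We do not know whether A2 can be removed when they are exact.
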